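# Aggregated Supremal Tests at a Density Pole: A Staircase of Limit Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baudry, Broniatowski and Thommeret test the number of components of a mixture by maximising a studentised divergence estimator of the proportion. Under regularity conditions their statistic $T_n$ converges to the supremum $M$ of a Gaussian process. We determine how far this extends when the first component is known and the second is a translate, over a compact interval, of a known nonincreasing density with a pole $y^{\beta-1}$. Weibull and gamma location mixtures with shape $\beta<1$ are examples. The likelihood ratio statistic is then infinite.

For $1/2<\beta<1$, $T_n$ still has a limit distribution under the null. If $\nu=1/(2\beta-1)$ is not an integer and $k=\lfloor\nu\rfloor$, the maximum likelihood version satisfies
$$T_n^2\xrightarrow{\mathcal L}k+\tfrac14\big(M+\sqrt{M^2+4k}\big)^2 .$$
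At integer $\nu$ the limit also involves a Poisson process. We obtain the limit for all power divergences of index $-1$ or of nonnegative index, under a mild condition on the escort density. For each of them the Gaussian critical value gives too large a level. For $\beta\le1/2$ the maximum likelihood version diverges at the exact order $\sqrt{\log n}$, and a lower bound over all tests shows that it attains the minimax detection rate.

**Keywords:** Non-regular models · Dual form of $f$-divergences · Test aggregation · Unbounded likelihood · Mixture models

## 1 Dual Representation of Power Divergences and Tests at a Pole

The power divergences are generated by
$$\varphi_\gamma(x)=\frac{x^\gamma-\gamma x+\gamma-1}{\gamma(\gamma-1)},$$
extended by continuity to $\gamma=0,1$. The indices $-1,0,\frac12,1,2$ give the modified $\chi^2$, modified Kullback–Leibler (KLm), Hellinger, Kullback–Leibler and $\chi^2$ divergences. Given a model $\{g_{\pi,t}\}$ and an escort density $g$, the dual representation leads to the criterion
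$$m_{\pi,t}=\int\varphi_\gamma'\Big(\frac g{g_{\pi,t}}\Big)g-\Big[\frac g{g_{\pi,t}}\varphi_\gamma'\Big(\frac g{g_{\pi,t}}\Big)-\varphi_\gamma\Big(\frac g{g_{\pi,t}}\Big)\Big].\tag{1}$$
The supremal estimator of [5] maximises its empirical mean. KLm yields maximum likelihood.

Let $\pi$ be the proportion of a second component with parameter $t$. To test $\pi=0$, [4] estimate $\pi$ for each $t$, studentise, and take the supremum $T_n$ over $t$. Under Glivenko–Cantelli conditions on the derivatives of $m$, they state that $T_n$ converges to a Gaussian supremum $M$.

Such limits go back to [7]. For the likelihood ratio they are obtained in [1, 2] and, in a recent general form, in [8], from the weak convergence of a score process. [11] give the $\log\log n$ divergence that occurs for an unbounded Gaussian mean. Closest to our model is [3], which treats two completely specified components with infinite Fisher information. Its Example 5.1 has a pole at a known location, and the behaviour there is classical when the pole is square integrable.

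We let the location of the pole be unknown. This is a classical source of unbounded likelihoods [9, 14]. Both the likelihood ratio and the supremum of the score are infinite, so the limit theorems above give no test. The regularity conditions of [4] fail too, but their statistic behaves differently from the likelihood ratio, for two reasons:

- After studentisation, an observation next to the pole has a bounded effect.
- When $\beta>1/2$, only boundedly many observations can be close enough to the pole at the same time.

That number jumps at $\beta=3/4,\,2/3,\,5/8,\dots$, and the limit law jumps with it (Theorem 3). For KLm, tightness ends exactly at $\beta=1/2$ (Theorem 4). Section 6 gives the consequences for the level, the grid size at which the Gaussian calibration breaks down, and a corrected test.

Three ideas are borrowed. That $k$ dominant terms give a self-normalised sum a value near $\sqrt k$ is familiar from [12]. Poisson limits for close sample points go back to [13]. The minimax bound uses the truncated second moment method [10].

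## 2 Notation and Hypotheses

Let $P$ have a known density $f$ on $\mathbb R$, let $I=[t_0,t_1]$ with $t_0<t_1$, and let
$$g_{\pi,t}=(1-\pi)f+\pi\kappa(\cdot-t),\qquad t\in I.$$
Fix $\beta\in\,]0,1[$, $\alpha=1-\beta$ and $\gamma\in\{-1\}\cup[0,\infty[$. We assume throughout:

- **(H1)** The density $\kappa$ vanishes on $]-\infty,0]$ and is continuous and nonincreasing on $]0,\infty[$. Moreover $\kappa(y)\sim c_0y^{-\alpha}$ as $y\downarrow0$, with $c_0>0$.
- **(H2)** $f$ is continuous and positive on $[t_0,t_1+1]$, and $\kappa(x-t_1)\le Cf(x)$ for $x>t_1+1$.
- **(H3)** $\{g>0\}=\{f>0\}$. The weight $w=(g/f)^\gamma$ is bounded on this set, and is continuous and positive on $[t_0,t_1+1]$.

These hold for $g=f=\kappa$, a Weibull or gamma density of shape $\beta$, and $t_0>0$.

Unless stated otherwise, $X_1,\dots,X_n$ are i.i.d. with law $P$, that is, $H_0:\pi=0$ holds. We write $\mathbb P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Probabilities are outer probabilities where necessary. Positive constants $c,C$ may change from line to line.

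Put $s_t=\kappa(\cdot-t)/f-1$ and $L=1+\pi s_t$. Differentiating (1) in $\pi$ gives
$$\psi_{\pi,t}=ws_tL^{-\gamma-1}-P[ws_tL^{-\gamma}].$$

**Definition 1.** Fix $b\in\,]0,1[$. Let $\hat\pi(t)$ be any maximiser of $\mathbb P_nm_{\pi,t}$ over $[0,b]$ if $\gamma\ge0$, and over $[0,\infty[$ if $\gamma=-1$. With the sandwich variance of [4], set
$$T_n(t)=\sqrt n\,\hat\pi(t)\,\frac{|\mathbb P_n\partial_\pi\psi_{\pi,t}|}{(\mathbb P_n\psi_{\pi,t}^2)^{1/2}}\bigg|_{\pi=\hat\pi(t)},\qquad T_n=\sup_{t\in I}T_n(t),$$
with $T_n(t)=0$ if the denominator vanishes.

For $\gamma=-1$ the criterion is quadratic, and $T_n(t)$ is the positive part of the Student statistic of $ws_t-P(ws_t)$.

[4] also allow $\pi<0$. Here $g_{\pi,t}$ is then negative near the pole, so (1) is undefined in general. Negative values do make sense for $\gamma=-1$, and for $\gamma=0$ as long as $g_{\pi,t}$ is positive at the observations. In both cases the criterion is concave, so allowing them gives a statistic whose positive part is $T_n$.

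As soon as some $X_i$ lies in $]t_0,t_1]$, letting $t\uparrow X_i$ shows that the likelihood ratio statistic and $\sup_t\mathbb G_ns_t$ are infinite.

We record some elementary bounds. Uniformly in $t$, $s_t(t+y)\sim c_0y^{-\alpha}/f(t)$ as $y\downarrow0$. For some $\bar y>0$,
$$cy^{-\alpha}\le s_t(t+y)\le Cy^{-\alpha}\quad(0<y\le\bar y),\qquad |s_t|\le C\ \text{ elsewhere}.\tag{2}$$
Monotonicity gives $\int|\kappa(y+\Delta)-\kappa(y)|^jdy\le2\int_0^\Delta\kappa^j$ for $j=1,2$. With (H2), this yields
$$P|s_t-s_{t'}|\le C|t-t'|^\beta,\qquad P(s_t-s_{t'})^2\le \frac{C\,|t-t'|^{2\beta-1}}{2\beta-1}\quad\text{if }\beta>\tfrac12.\tag{3}$$
For the second bound, use $j=2$ on $[t_0,t_1+1]$ and $j=1$ beyond.

**Except in Section 5.2, we assume $\beta>1/2$.** Set
$$\nu=\frac1{2\beta-1},\qquad k=\lceil\nu\rceil-1,\qquad K=\lfloor\nu\rfloor,\qquad\delta_n=n^{-1/(2\alpha)}.$$
The score is of order $\sqrt n$ at distance $\delta_n$ from the pole, and
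$$n^j\delta_n^{j-1}=n^{(\nu-j)/(\nu-1)}.\tag{4}$$
The functions
$$A_t=P(ws_t^2),\qquad V_t=\operatorname{Var}_P(ws_t),\qquad\omega_t=\frac{w(t)A_t}{V_t},\qquad \tau_t=\frac{c_0\sqrt{V_t}}{f(t)A_t}$$
are continuous and positive on $I$. Let $Z$ be the centred Gaussian process with covariance $\operatorname{Cov}_P(ws_t,ws_{t'})/\sqrt{V_tV_{t'}}$. Then $M=\sup_IZ$ is the limit proposed in [4].

## 3 Consistency of the Supremal Estimator

We first separate the observations close to the pole from the others. By (4), we can fix $\eta>0$ so small that $d_n=n^\eta\delta_n$ satisfies $n^{K+1}d_n^K\to0$. In particular $nd_n\to0$. Put
$$W_t=\,]t,t+d_n],\qquad B_n=d_n^{-\alpha}=n^{1/2-\alpha\eta}.$$
Let $E_n$ be the event that every window $W_t$, $t\in I$, contains at most $K$ observations, and that $W_{t_0}$ and $W_{t_1}$ contain none. A union bound gives $\Pr(E_n)\to1$.

Define
$$\bar s_t=\frac{\min\{\kappa(\cdot-t),\kappa(d_n)\}}f-1,\qquad F_\pi(s)=s(1+\pi s)^{-\gamma-1},\qquad e_{\pi,t}=wF_\pi(\bar s_t),$$
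and $Z_n(t)=\mathbb G_n(w\bar s_t)/\sqrt{V_t}$. Then $\bar s_t=s_t$ outside $W_t$, and $|\bar s_t|\le\min(|s_t|,CB_n)$ for large $n$.

**Lemma 1.** *(i) The process $\mathbb G_ne_{\pi,t}$ is uniformly bounded in probability and asymptotically equicontinuous on $[0,b]\times I$. The process $Z$ has a continuous version, and $Z_n\xrightarrow{\mathcal L}Z$ in $\ell^\infty(I)$.*

*(ii) For $j=1,2$, $\sup_t|\mathbb P_n(w^j\bar s_t^2)-P(w^js_t^2)|\to0$ in probability.*

*Proof.* We use [15, Lemma 19.33]: for $N$ functions $h_i$ with $|h_i|\le B$ and $Ph_i^2\le\sigma^2$,
$$E\max_i|\mathbb G_nh_i|\le C\Big(\sigma\sqrt{\log(1+N)}+\frac{B\log(1+N)}{\sqrt n}\Big).\tag{5}$$

(i) Put $\epsilon=\beta-1/2$. Since $(2+2\epsilon)\alpha<1$, (2) gives $\sup_tP|s_t|^{2+2\epsilon}<\infty$. For $s\ge-1$ and $\pi\in[0,b]$,
$$|\partial_sF_\pi|\le C,\qquad|F_\pi|\le C|s|,\qquad|\partial_\pi F_\pi|\le Cs^2.$$
The last two bounds imply $|F_\pi(s)-F_{\pi'}(s)|\le C|s|^{1+\epsilon}|\pi-\pi'|^\epsilon$. Truncation is a contraction, so (3) yields
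$$\|e_{\pi,t}-e_{\pi',t'}\|_{L^2(P)}\le C(|\pi-\pi'|+|t-t'|)^\epsilon.$$

Chain along the dyadic grids of the rectangle, from level $l$ to level $\lceil3\log_2n\rceil$. By (5), the expected sum of the largest links is at most
$$C\sum_{j>l}2^{-j\epsilon}\sqrt j+CB_n(\log n)^2/\sqrt n.$$
This tends to zero as $n\to\infty$ and then $l\to\infty$.

For a cell $Q$ of the last level, let $U_Q(x)$ be the oscillation of $e_{\pi,t}(x)$ over $Q$. The truncated kernel has total variation $O(B_n)$, so $U_Q\le CB_n$ and $PU_Q\le CB_n^2n^{-3}$. Applying (5) again gives
$$\max_Q\sqrt n(\mathbb P_n+P)U_Q=o_P(1).\tag{6}$$
This controls the oscillation of $\mathbb G_ne_{\pi,t}$ within the cells, and proves equicontinuity and boundedness. The finite-dimensional distributions of $Z_n$ converge because $\bar s_t\to s_t$ in $L^2(P)$.

(ii) On the last grid, apply (5) to $w^j\bar s_t^2$ with $B=CB_n^2$ and $\sigma=CB_n$, and divide by $\sqrt n$. The resulting bound tends to zero. Within a cell these functions oscillate by at most $CB_nU_Q$, which (6) controls. Finally, $\sup_tP(s_t^2\mathbf 1_{W_t})\to0$. ∎

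We have $P\psi_{\pi,t}=-\pi P[ws_t^2L^{-\gamma-1}]$. Hence on $E_n$, uniformly over $[0,b]\times I$,
$$\sqrt n\,\mathbb P_n\psi_{\pi,t}=\mathbb G_ne_{\pi,t}-\sqrt n\,\pi P[ws_t^2L^{-\gamma-1}]+\frac1{\sqrt n}\sum_{X_i\in W_t}w(X_i)F_\pi(s_t(X_i))+o(1).\tag{7}$$
Indeed, the remainder is $O(B_n/\sqrt n+\sqrt n\,d_n^\beta)$, and $d_n=o(1/n)$.

**Theorem 1.** *If $\beta>1/2$ and $\gamma\ge0$, then $\sup_t\hat\pi(t)=O_P(n^{-1/2})$.*

*Proof.* For $s\ge0$ we have $F_\pi(s)\le1/\pi$. So for $\pi\ge n^{-1/2}$ the third term of (7) is at most $CK$. By (2), $P[ws_t^2L^{-\gamma-1}]\ge c$ uniformly. Thus
$$\sqrt n\,\mathbb P_n\psi_{\pi,t}\le O_P(1)-c\sqrt n\,\pi$$
uniformly in $t$ and in $\pi\in[n^{-1/2},b]$. For large $R$, with probability close to one, all the criteria are therefore strictly decreasing on $[R/\sqrt n,b]$. ∎

## 4 Asymptotic Expansion of the Studentised Estimator

The observations in $W_t$ act through one deterministic function. For $x\in\mathbb R$, $\omega>0$ and $v\in[0,\infty[^K$, let $h\ge0$ solve
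$$h=\Big(x+\sum_ju_j\Big)_+,\qquad u_j=\omega v_j(1+hv_j)^{-\gamma-1}.\tag{8}$$
The solution exists and is unique, because each $u_j$ is continuous and nonincreasing in $h$. Put
$$H=1+(\gamma+1)\sum_j\frac{u_jv_j}{1+hv_j},\qquad D=\Big(1+\sum_ju_j^2\Big)^{1/2},\qquad\Phi(x,\omega,v)=\frac{hH}D.$$
The function $\Phi$ is symmetric in the $v_j$, and $\Phi(x,\omega,0)=x_+$. Shorter lists $v$ are completed by zeros.

**Lemma 2.** *For $(x,\omega)$ in a compact subset of $\mathbb R\times\,]0,\infty[$ and all $v$, $\Phi$ is bounded and is a Lipschitz function of $(x,\omega,\log(1+v_1),\dots,\log(1+v_K))$.*

*Proof.* The solution $h$ is continuous, hence so is $\Phi$. It therefore suffices to bound $\Phi$ and its derivatives where $h>0$. There $hH\le x+(\gamma+2)\sum u_j$, so $\Phi\le x_++(\gamma+2)\sqrt K$.

First regard $h,\omega,v_j$ as independent variables. The logarithms of $u_j$ and of the $j$th summands of $H$ and $D^2$ have bounded derivatives in $\log h$, $\log\omega$ and $\log v_j$. These summands are at most $Cv_j^2$. Hence
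$$|\partial_h\Phi|\le CH/D,\qquad|\partial_\omega\Phi|\le C,\qquad|\partial_{v_j}\Phi|\le C/(1+v_j).$$
Implicit differentiation of (8) gives
$$H|dh|\le|dx|+C\sum_ju_j\big(|d\omega|+|dv_j|/v_j\big).$$
Since $D\ge1$ and $u_j/D\le C\min(1,v_j)$, the claim follows. ∎

Let $v_n(t)$ be the list of the numbers $\tau_t\big((X_i-t)/\delta_n\big)^{-\alpha}$ for $X_i\in W_t$. On $E_n$ it has at most $K$ entries.

**Theorem 2.** *If $\beta>1/2$, then*
$$\sup_{t\in I}\big|T_n(t)-\Phi(Z_n(t),\omega_t,v_n(t))\big|\to0\quad\text{in probability.}$$

*Proof.* We work on $E_n$, and all remainders are uniform in $t$. Put
$$\hat h=\frac{\sqrt nA_t\hat\pi(t)}{\sqrt{V_t}},\qquad\tilde v_i=\frac{\sqrt{V_t}\,s_t(X_i)}{\sqrt nA_t}\quad(X_i\in W_t).$$
Then $\hat\pi(t)s_t(X_i)=\hat h\tilde v_i$. Each $\tilde v_i$ is $1+o(1)$ times the corresponding entry of $v_n(t)$.

Let $\gamma\ge0$. By Theorem 1, with probability tending to one, $\hat\pi(t)<b$ for all $t$. Then $\mathbb P_n\psi_{\hat\pi,t}\le0$, with equality if $\hat\pi(t)>0$. Lemma 1 gives $\mathbb G_ne_{\hat\pi,t}=\sqrt{V_t}Z_n(t)+o_P(1)$. Uniform integrability of the $s_t^2$ gives $P[ws_t^2L^{-\gamma-1}]=A_t+o_P(1)$ at $\pi=\hat\pi(t)$. So (7) reads
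$$\sqrt{n/V_t}\;\mathbb P_n\psi_{\hat\pi,t}=x'-\hat h+\omega'\sum_i\tilde v_i(1+\hat h\tilde v_i)^{-\gamma-1}.$$
Here $x'=Z_n(t)+o_P(1)$, and $\omega'=\omega_t+o(1)$ is a weighted mean of the $w(X_i)A_t/V_t$. (Take $\omega'=\omega_t$ if the window is empty.) Thus $\hat h$ solves (8) exactly at $(x',\omega',\tilde v)$. Let $u_i,H,D$ refer to this point.

Outside $W_t$ we have $L=1+O_P(B_n/\sqrt n)=1+o_P(1)$. Lemma 1(ii) remains true when the observations in $W_t$ are left out, since they contribute $O(B_n^2/n)$. Splitting the empirical means along $W_t$ therefore gives
$$-\mathbb P_n\partial_\pi\psi=(\gamma+1)\mathbb P_n[ws_t^2L^{-\gamma-2}]-\gamma P[ws_t^2L^{-\gamma-1}]=A_t+o_P(1)+(1+o(1))A_t(H-1).$$
The centring term of $\psi$ is $P(ws_t)+o_P(1)$, so likewise
$$\mathbb P_n\psi^2=V_t+o_P(1)+V_t\sum_i\big((1+o(1))u_i+O_P(n^{-1/2})\big)^2=V_tD^2(1+o_P(1)).$$
Hence $T_n(t)=(1+o_P(1))\Phi(x',\omega',\tilde v)$.

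Let $\gamma=-1$. Then (7) at $\pi=0$ gives $\mathbb G_n(ws_t)=\sqrt{V_t}(x'+\sum u_i)$, with $u_i=\omega'\tilde v_i$ and $x',\omega'$ as above. By the same splitting, the empirical variance of $ws_t$ is
$$\mathbb P_n(ws_t-Pws_t)^2-n^{-1}(\mathbb G_nws_t)^2=V_tD^2(1+o_P(1)).$$
Since $H=1$, the same expression for $T_n(t)$ follows. In both cases Lemma 2 concludes. ∎

A fixed window is empty with probability tending to one. So the finite-dimensional distributions of $T_n(\cdot)$ converge to those of $Z_+$, as in a regular model. Only the supremum sees the pole.

## 5 Asymptotic Distribution of the Supremum

### 5.1 Finite Information: $\beta>1/2$

For $1\le j\le K$ define
$$\Psi_j(x,\omega)=\sup_{v\in[0,\infty[^j}\Phi(x,\omega,v),\qquad M_j=\sup_{t\in I}\Psi_j(Z(t),\omega_t).$$
Let $\mathcal Y_j=\{y:0=y_1<y_2<\dots<y_j\}$. For $y\in\mathcal Y_K$ put
$$\Gamma(x,t,y)=\sup_{\zeta>0}\Phi\big(x,\omega_t,(\tau_t(\zeta+y_j)^{-\alpha})_{j\le K}\big).$$
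By Lemma 2, $\Psi_j$ and $\Gamma$ are finite and continuous.

**Theorem 3.** *Assume (H1)–(H3), $1/2<\beta<1$ and $\gamma\in\{-1\}\cup[0,\infty[$.*

*(i) If $\nu$ is not an integer, then*
$$T_n=\sup_t\Psi_k(Z_n(t),\omega_t)+o_P(1)\xrightarrow{\mathcal L}M_k.$$

*(ii) If $\nu$ is an integer, so that $k=\nu-1$, then*
$$T_n\xrightarrow{\mathcal L}\max\Big\{M_k,\ \sup_{(t,y)\in\Pi}\Gamma(Z(t),t,y)\Big\}.$$
*Here $\Pi$ is a Poisson process on $I\times\mathcal Y_\nu$ with intensity $f(t)^\nu dt\,dy_2\cdots dy_\nu$, independent of $Z$. This limit lies between $M_{\nu-1}$ and $M_\nu$.*

*(iii) For KLm and for the modified $\chi^2$ divergence respectively,*
$$M_j^2=j+\tfrac14\Big(M+\sqrt{M^2+4j}\Big)^2\quad(\gamma=0),\qquad M_j^2=j+M_+^2\quad(\gamma=-1).$$

The proof requires knowing which lists $v_n(t)$ occur. Call $j$ observations a *$j$-cluster with mark* $(x,y)\in I\times\mathcal Y_j$ if they are the points $x+y_1\delta_n,\dots,x+y_j\delta_n$. The cluster is *isolated* if no other observation is within $d_n$ of $x$. Let $\Pi_n^j$ be the point process of all marks.

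**Lemma 3.** *(i) If $1\le j<\nu$, each nonempty open subset of $I\times\mathcal Y_j$ contains the mark of an isolated cluster with probability tending to one.*

*(ii) If $\nu$ is an integer, then $(Z_n,\Pi_n^\nu)\xrightarrow{\mathcal L}(Z,\Pi)$, the point processes being restricted to $\{y_\nu\le R\}$ for any fixed $R$.*

*Proof.* For a bounded Borel set $S$ of positive measure, a change of variables gives
$$\mu_n:=E\,\Pi_n^j(S)\sim n^j\delta_n^{j-1}\int_Sf(x)^j\,dx\,dy.\tag{9}$$

(i) Take for $S$ a small box away from the endpoints of $I$. By (4), $\mu_n\to\infty$. Disjoint index tuples are independent. Pairs of tuples sharing $i\ge1$ indices contribute $O(\mu_n(n\delta_n)^{j-i})$ to the second moment. So the variance is $O(\mu_n)$, and $\Pi_n^j(S)/\mu_n\to1$ in probability. The expected number of these clusters that are not isolated is $O(\mu_nnd_n)=o(\mu_n)$.

(ii) Let $S_1,\dots,S_m$ be disjoint bounded Borel sets. Let $\chi$ be a Lipschitz function of finitely many coordinates, with values in $[1,2]$. Expand the weighted factorial moment
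$$E\Big[\chi(Z_n)\prod_l\big(\Pi_n^\nu(S_l)\big)_{r_l}\Big]$$
as a sum over sequences of distinct index tuples. A connected family of overlapping tuples on $i$ indices has total weight $O(n^i\delta_n^{i-1})$. This is $O(1)$ for a single tuple and $o(1)$ when $i>\nu$. So only sequences of disjoint tuples matter.

Deleting the observations of such a sequence from the sum defining $Z_n$ changes $Z_n$ by $O(B_n/\sqrt n)$, deterministically. What remains is independent of those observations. By (9), the moment therefore tends to $E\chi(Z)\prod_l(E\,\Pi(S_l))^{r_l}$.

Now apply the method of moments under the probability with density proportional to $\chi(Z_n)$. The counts converge to independent Poisson variables whose law does not depend on $\chi$. Together with the asymptotic tightness of $Z_n$, this gives joint convergence and independence. ∎

*Proof of Theorem 3.* Put $U_n=\sup_t\Psi_k(Z_n(t),\omega_t)$. By Lemma 1, $U_n\xrightarrow{\mathcal L}M_k$.

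*Step 1: $T_n\ge U_n-o_P(1)$.* Fix $t^*$ interior to $I$ and $v_1^*>\dots>v_k^*>0$. Put $\zeta_j=(\tau_{t^*}/v_j^*)^{1/\alpha}$. Since $k<\nu$, Lemma 3(i) provides isolated $k$-clusters whose marks $(x_n,y_n)$ converge in probability to $(t^*,(\zeta_j-\zeta_1)_j)$.

With probability tending to one, the window at $t_n=x_n-\zeta_1\delta_n$ contains exactly this cluster. So $v_n(t_n)\to v^*$ in probability. Theorem 2 and equicontinuity give
$$T_n\ge\Phi(Z_n(t^*),\omega_{t^*},v^*)-o_P(1).$$
Let $U_{n,m}$ be the maximum of $\Phi(Z_n(t^*),\omega_{t^*},v^*)$ over the first $m$ terms of a dense sequence of pairs $(t^*,v^*)$. As $n\to\infty$, $U_n-U_{n,m}$ converges in law to the same functional of $Z$. That functional decreases to zero almost surely as $m\to\infty$, which proves the claim.

*Step 2: proof of (i).* Here $K=k$, so Theorem 2 gives $T_n\le U_n+o_P(1)$.

*Step 3: proof of (ii).* Here $K=\nu$. Put
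$$S_{n,R}=\max\Big\{U_n,\ \max_{(x,y)\in\Pi_n^\nu,\ y_\nu\le R}\Gamma(Z_n(x),x,y)\Big\}.$$
We claim that
$$|T_n-S_{n,R}|\le o_P(1)+O_P(1)R^{-\alpha},\tag{10}$$
where the factor $O_P(1)$ comes from Lemma 2 and does not depend on $R$.

For the upper bound on $T_n$, work on $E_n$ and use Theorem 2. There are three cases.

- If $W_t$ contains at most $k$ observations, then $\Phi(Z_n(t),\omega_t,v_n(t))\le U_n$.
- If it contains $\nu$ observations and the last exceeds $t+R\delta_n$, then one entry of $v_n(t)$ is at most $CR^{-\alpha}$. Deleting it costs $O_P(1)R^{-\alpha}$ and leads back to the first case.
- Otherwise $t=x-\zeta\delta_n$ with $0<\zeta\le R$, for a mark $(x,y)$ with $y_\nu\le R$. The value is then at most $\Gamma(Z_n(x),x,y)+o_P(1)$.

Conversely, take a mark with $y_\nu\le R$. If $\zeta\le R$, then on $E_n$ and for large $n$, the point $t=x-\zeta\delta_n$ belongs to $I$ and $W_t$ contains exactly this cluster. The term of index $\zeta$ in $\Gamma$ is thus at most $T_n+o_P(1)$, uniformly. If $\zeta>R$, all entries are at most $CR^{-\alpha}$, and the term is at most $U_n+O_P(1)R^{-\alpha}$. With Step 1, this proves (10).

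By Lemma 3(ii), $S_{n,R}$ converges in law to the same functional of $(Z,\Pi)$. As $R\to\infty$ this functional increases to the stated limit. The limit is at most $M_\nu$ because $\Gamma(x,t,y)\le\Psi_\nu(x,\omega_t)$.

*Step 4: proof of (iii).* If $\gamma=0$, then $w=1$, $\omega_t=1$ and $H=D^2$. For $h>0$ put $z_i=hv_i/(1+hv_i)<1$. Then
$$h^2=xh+\sum_{i\le j}z_i,\qquad\Phi^2=h^2+\sum_{i\le j}z_i^2.$$
Hence $h\le(x+\sqrt{x^2+4j})/2$ and $\Phi^2\le h^2+j$. Both bounds are attained in the limit where all $v_i\to\infty$. Therefore
$$\Psi_j(x,1)=\Big(j+\tfrac14\big(x+\sqrt{x^2+4j}\big)^2\Big)^{1/2}.\tag{11}$$
If $\gamma=-1$, then $\Phi=(x+\sum u_i)_+/\sqrt{1+\sum u_i^2}$ with arbitrary $u_i\ge0$. By Cauchy–Schwarz this is at most $\sqrt{x_+^2+j}$. The bound is reached at $u_i=1/x$ if $x>0$, and as $u_1=\dots=u_j\to\infty$ otherwise. Both expressions for $\Psi_j$ are nondecreasing in $x$, which gives (iii). ∎

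### 5.2 Infinite Information: $\beta\le1/2$

As $\beta\downarrow1/2$ the number $k$ tends to infinity. The next theorem shows that, for KLm, convergence stops exactly there. Put
$$\rho_n=n^{-1/2}\quad(\beta=1/2),\qquad\rho_n=(\log n/n)^{1-\beta}\quad(\beta<1/2).$$
Write $\Pr_{\pi,t}$ and $E_{\pi,t}$ for sampling from $g_{\pi,t}$.

**Theorem 4.** *Assume (H1), (H2), $0<\beta\le1/2$ and $\gamma=0$.*

*(i) Under $H_0$, there is $C_0$ with $\Pr(T_n^2\le C_0\log n)\to1$. Moreover $\log n/T_n^2=O_P(1)$.*

*(ii) For $a$ large enough, $\inf_t\Pr_{a\rho_n,t}(T_n^2>C_0\log n)\to1$.*

*(iii) For every $\varepsilon>0$ there is $a>0$ such that every sequence of tests $\phi_n$ satisfies*
$$\limsup_n\Big(\inf_tE_{a\rho_n,t}\,\phi_n-E_{H_0}\phi_n\Big)\le\varepsilon.$$

*Proof.* Put $z=\pi s_t$ and $Y=z/(1+z)$, so that $Y$ is bounded. For KLm, $\partial_\pi\psi=-\psi^2$. Hence, at $\pi=\hat\pi(t)$,
$$T_n(t)^2=\sum_iY(X_i)^2,\qquad\sum_iY(X_i)\ge0.\tag{12}$$
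Let $\lambda(\pi)=\pi^{1/\alpha}$ if $\alpha>1/2$, and $\lambda(\pi)=\pi^2\log(e/\pi)$ if $\alpha=1/2$. Use (2) and split the integral at $y=\pi^{1/\alpha}$. For fixed $0\le r<1/\alpha$ this gives
$$P\min(z^2,|z|^r)\asymp\lambda(\pi)\quad\text{uniformly in }\pi\in\,]0,b],\ t\in I.\tag{13}$$
Also $n\lambda(a\rho_n)\sim c\,a^{1/\alpha}\log n$, with $c$ independent of $a$.

*Upper bound under $H_0$.* Since $Pz=0$, we have $-PY=P[z^2/(1+z)]\ge(1-b)PY^2$. So $\xi=Y^2+2Y/(1-b)$ satisfies $P\xi\le-PY^2$ and $|\xi|\le C|Y|\le C$. Consequently $Pe^{\theta\xi}\le1$ for some fixed $\theta>0$. By (12),
$$T_n^2\le\sup_{\pi,t}\sum_i\xi(X_i).$$

Divide $[0,b]\times I$ into $O(n^{2/\beta})$ cells of side at most $\Delta=n^{-1/\beta}$. The function $\xi$ is bounded and Lipschitz in $z$. If $x$ lies outside the $t$-range of a cell, $s_t(x)$ is monotone in $t$ on that cell. By (3), the oscillation of $\xi$ over a cell thus has mean $O(\Delta^\beta)=O(1/n)$.

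The supremum $\bar\xi$ of $\xi$ over a cell therefore satisfies $Pe^{\theta\bar\xi}\le1+C/n$. Markov's inequality and a union bound give
$$\Pr(T_n^2>C_0\log n)\le Cn^{2/\beta-\theta C_0},$$
which tends to zero for large $C_0$.

*Power.* Sample from $g_{a\rho_n,t}$, and evaluate $z$ and $Y$ at $\pi=a\rho_n/2$. The sampling density is then $(1+2z)f$, so (13) gives
$$EY=P\frac{z^2}{1+z}\asymp\lambda(\pi),\qquad EY^2=P\frac{(1+2z)z^2}{(1+z)^2}\asymp\lambda(\pi).$$
Both $\sum Y(X_i)$ and $\sum Y(X_i)^2$ have variance $O(n\lambda(\pi))$. By Chebyshev's inequality, with probability tending to one, both exceed $cn\lambda(\pi)$. Concavity of the log-likelihood then gives $\hat\pi(t)\ge\pi$. Since $|Y|$ increases with $\pi$, (12) yields, for every $a>0$,
$$\inf_t{\Pr}_{a\rho_n,t}\big(T_n^2\ge c_1a^{1/\alpha}\log n\big)\to1,\tag{14}$$
with $c_1>0$ independent of $a$. This proves (ii).

*Lower bound for all tests.* Let $\pi=a\rho_n$. Take $N=\lfloor\sqrt n\rfloor$ equally spaced points $t^{(j)}$ spanning $I$, and put
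$$\Lambda_j=\prod_i\big(1+\pi s_{t^{(j)}}(X_i)\big),\qquad\tilde\Lambda_j=\Lambda_j\mathbf 1\{\Lambda_j\le\sqrt N\}.$$
Fix $1<r<1/\alpha$. For $z\ge-1$ we have $(1+z)^r\le1+rz+C\min(z^2,|z|^r)$. By (13), $E\Lambda_j^r\le n^{Ca^{1/\alpha}}$ for large $n$. Hence, for small $a$ and uniformly in $j$,
$$1-E\tilde\Lambda_j\le N^{-(r-1)/2}E\Lambda_j^r\to0,\qquad E\tilde\Lambda_j^2\le\sqrt N.$$
For two distinct grid points at distance $\Delta$, (2) gives
$$E\tilde\Lambda_j\tilde\Lambda_l\le\big(1+\pi^2Ps_{t^{(j)}}s_{t^{(l)}}\big)^n\le\exp\Big(Cn\pi^2\Big[1+\int_0^1\frac{dy}{y^\alpha(y+\Delta)^\alpha}\Big]\Big).$$

- If $\alpha>1/2$, the exponent is at most $Cn\pi^2\Delta^{1-2\alpha}=O(n^{1/2-\alpha}(\log n)^{2\alpha})$, which tends to zero.
- If $\alpha=1/2$, the bound is at most $(C/\Delta)^{Ca^2}$. For small $a$, its average over pairs converges to $|I|^{-2}\iint_{I^2}(C/|t-t'|)^{Ca^2}dt\,dt'$. This tends to $1$ as $a\downarrow0$.

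In both cases $\limsup_nE(N^{-1}\sum_j\tilde\Lambda_j-1)^2\to0$ as $a\downarrow0$. Therefore $\limsup_nE|N^{-1}\sum_j\Lambda_j-1|\le\varepsilon$ for small $a$, which proves (iii).

Finally, apply (iii) to the event in (14). Under $H_0$ this gives $\liminf_n\Pr(T_n^2\ge c_1a^{1/\alpha}\log n)\ge1-\varepsilon$, which completes (i). ∎

## 6 Algorithm

We return to $1/2<\beta<1$. Fix a level $p\in\,]0,1/2[$ and let $q>0$ be the $(1-p)$-quantile of $M$. This is the critical value that the algorithm of [4] approximates by simulation.

We use two facts on $M$. Its law has no atom, as holds for the supremum of any bounded separable centred Gaussian process with unit variances [6, Theorem 2.1]. Its support is an interval, because the support of $Z$ in $C(I)$ is a linear space.

**Theorem 5.** *Under the hypotheses of Theorem 3, the following hold.*

*(i) For every admissible $\gamma$ and $g$, $\liminf_n\Pr(T_n>q)>p$.*

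*(ii) Let $T_n'$ be the maximum of $T_n(t)$ over a regular grid of $I$ with $N_n\to\infty$ points, and let $N_n^*=n^{(2\beta-1)/(2-2\beta)}$. If $N_n/N_n^*\to0$, then $\Pr(T_n'>q)\to p$. If $N_n/N_n^*\to\infty$, then $\liminf_n\Pr(T_n'>q)>p$.*

*(iii) Let $\gamma=0$, let $f=\kappa$ be the Weibull or gamma density with shape $\beta$ and unit scale, and fix $I\subset\,]0,\infty[$. Then $\liminf_n\Pr(T_n>q)\to1$ as $\beta\downarrow1/2$.*

*(iv) Let $\gamma=0$. The test that rejects when $T_n>\Psi_K(q,1)$ has asymptotic level at most $p$. If $\nu$ is not an integer, its level tends to $p$, and its power against $(\pi,t)=(a/\sqrt n,t^*)$ tends to*
$$\Pr\Big(\sup_t\big\{Z(t)+aP(s_ts_{t^*})/\sqrt{V_t}\big\}>q\Big).$$

*Proof.* (i) For $x>0$, the derivative of $\Phi$ in $v_1$ at $v=0$ is $\omega>0$. So $\Psi_1(x,\omega)>x$. By continuity and compactness, there is $\varepsilon>0$ such that $\Psi_1(x,\omega_t)>q$ for all $x>q-\varepsilon$ and $t\in I$. Theorem 3 and the two facts above give
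$$\liminf_n\Pr(T_n>q)\ge\Pr(M_1>q)\ge\Pr(M>q-\varepsilon)>p.$$

(ii) Note that $N_n^*=1/(n\delta_n)$. In the first case, fix $R$. The probability that some observation lies within $R\delta_n$ to the right of a grid point is $O(RN_nn\delta_n)\to0$. So the entries of $v_n(t)$ are $o_P(1)$ uniformly over the grid, and Theorem 2 gives $T_n'\xrightarrow{\mathcal L}M_+$.

In the second case, fix $0<\zeta<\zeta'$ and a nondegenerate compact interval $J$ interior to $I$. The union of the intervals $]t+\zeta\delta_n,t+\zeta'\delta_n[$ over grid points $t\in J$ has length at least $c\min(1,N_n\delta_n)\gg1/n$. The number of observations in it is binomial, with mean tending to infinity. The expected number of those that are not isolated is a fraction $O(nd_n)$ of that mean. So Step 1 of the proof of Theorem 3 applies on the grid, with $1$ in place of $k$. We conclude as in (i).

(iii) The constants in (2) and (3) are now uniform in $\beta\in\,]1/2,3/4]$. Thus $V_t\ge c\nu$ and $E(Z(t)-Z(t'))^2\le C|t-t'|^{1/\nu}$. Dudley's entropy bound gives $EM\le C\sqrt\nu$. Gaussian concentration, $\Pr(|M-EM|>x)\le2e^{-x^2/2}$, gives $q\le EM+C$ (see [16] for both inequalities).

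If $M_k\le q$, then $h=(M+\sqrt{M^2+4k})/2\le q$. Since $k\ge\max(1,\nu-1)$, it follows that
$$M=h-k/h\le q-k/q\le EM+C-c\sqrt\nu.$$
By concentration, this event has probability tending to zero as $\nu\to\infty$. Theorem 3 concludes.

(iv) The function (11) is continuous and strictly increasing, so the statements on the level follow from Theorem 3. Since $s_{t^*}\in L^2(P)$, the log-likelihood ratio of the alternative is
$$a\mathbb G_ns_{t^*}-a^2V_{t^*}/2+o_P(1).$$
By contiguity, the expansion $T_n=\Psi_k(\sup Z_n,1)+o_P(1)$ persists under the alternative. Le Cam's third lemma [15] gives the stated drift. The limit law of $\sup Z_n$ is absolutely continuous with respect to that of $M$, so it has no atom at $q$. ∎

The power in (iv) has the same form as that of the likelihood ratio test in regular contamination models [1]. The aggregated test thus achieves it in a model where the likelihood ratio is infinite. Only the critical value has to change.

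**Algorithm 1: KLm test of one component against two, for $1/2<\beta<1$**

*Input:* $f$, $\kappa$, $I$, the sample, and $p\in\,]0,1/2[$.

1. Compute $T_n$, taking the supremum over all of $I$, including the limits $t\uparrow X_i$.
2. Obtain the $(1-p)$-quantile $q$ of $\sup_IZ$ by simulation. The covariance of $Z$ is known.
3. Set $K=\lfloor1/(2\beta-1)\rfloor$.
4. Reject $H_0$ if $T_n^2>K+\frac14\big(q+\sqrt{q^2+4K}\big)^2$.

## References

1. Azaïs, J.-M., Gassiat, E., Mercadier, C.: Asymptotic distribution and local power of the log-likelihood ratio test for mixtures: bounded and unbounded cases. Bernoulli **12**(5), 775–799 (2006)
2. Azaïs, J.-M., Gassiat, E., Mercadier, C.: The likelihood ratio test for general mixture models with or without structural parameter. ESAIM Probab. Stat. **13**, 301–327 (2009)
3. Battey, H., McCullagh, P., Xiang, D.: Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162
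4. Baudry, J.-P., Broniatowski, M., Thommeret, C.: Aggregated tests based on supremal divergence estimators for non-regular statistical models. In: Geometric Science of Information. LNCS. Springer (2023)
5. Broniatowski, M., Keziou, A.: Parametric estimation and tests through divergences and the duality technique. J. Multivar. Anal. **100**(1), 16–36 (2009)
6. Chernozhukov, V., Chetverikov, D., Kato, K.: Anti-concentration and honest, adaptive confidence bands. Ann. Stat. **42**(5), 1787–1818 (2014)
7. Davies, R.B.: Hypothesis testing when a nuisance parameter is present only under the alternative. Biometrika **64**(2), 247–254 (1977)
8. Ekvall, K.O., Hössjer, O., Bottai, M., Albin, J.M.P.: Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters. arXiv:2605.08471 (2026)
9. Ibragimov, I.A., Has'minskii, R.Z.: Statistical Estimation: Asymptotic Theory. Springer (1981)
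10. Ingster, Y.I., Suslina, I.A.: Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer (2003)
11. Liu, X., Shao, Y.: Asymptotics for the likelihood ratio test in a two-component normal mixture model. J. Stat. Plan. Infer. **123**(1), 61–81 (2004)
12. Logan, B.F., Mallows, C.L., Rice, S.O., Shepp, L.A.: Limit distributions of self-normalized sums. Ann. Probab. **1**(5), 788–809 (1973)
13. Silverman, B., Brown, T.: Short distances, flat triangles and Poisson limits. J. Appl. Probab. **15**(4), 815–825 (1978)
14. Smith, R.L.: Maximum likelihood estimation in a class of nonregular cases. Biometrika **72**(1), 67–90 (1985)
15. van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press (1998)
16. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer (1996)
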